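\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Roy's Largest Root for a Rank-One Complex Gaussian Signal in Colored Noise: An Elementary Derivation of the C.D.F.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the detection of a rank-one complex Gaussian signal in $m$-dimensional Gaussian noise of unknown covariance, from $p$ test samples and $n$ noise-only samples. For $n,p\geq m$, Chamain, Dharmawansa, Atapattu, and Tellambura expressed the cumulative distribution function (c.d.f.) of the largest generalized eigenvalue as a determinant of order $n-m+1$. We give a short elementary proof of their theorem over its whole parameter range, and correct two misprints in its statement. The proof never forms the joint eigenvalue density under the alternative. Instead, we expand the likelihood ratio of the samples in a power series and observe that, under the null, every term is the integral of a product of two determinants. Hypergeometric functions of matrix arguments, contour integrals, and Selberg's integral are not needed. The same argument gives a single determinant for $p<m\leq n$ as well.
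\end{abstract}

\section{Introduction}

A receiver that does not know its noise covariance can estimate it from signal-free samples and use the estimate to whiten the data under test \cite{NS}. The largest eigenvalue of the whitened sample covariance matrix, called Roy's largest root, is then a natural statistic for detecting a single source \cite{JN}. For complex Gaussian data, its law under the null is that of an extreme eigenvalue of the Jacobi unitary ensemble (JUE), up to a monotone transformation. The signal deforms this ensemble by a rank-one spike.

Chamain \emph{et al.} \cite[Theorem 1]{CDAT} found the exact cumulative distribution function (c.d.f.) in the spiked case. With $m$ the dimension, $p\geq m$ the number of test samples, and $n\geq m$ the number of noise-only samples, their formula is a determinant of order $n-m+1$. The only proof we know of is in the long version \cite{CDATlong}, and it has two stages. The first starts from James's joint eigenvalue density \cite{James}, which contains a hypergeometric function of two matrix arguments, and uses the contour integral method of \cite{Wang,Mo,DJ} to rewrite it as a sum of $m$ rational terms. The second evaluates the resulting Selberg-type integral by Mehta's orthogonal polynomial technique \cite{Mehta}. The case $p<m$ was later treated along the same lines in \cite{DAES}. Among related exact results, Dubbs and Edelman \cite{DE} handle a general covariance through integral identities for Jack polynomials, and \cite{DAES2} obtains a determinant of order $m$ for a non-random signal from Khatri's formula and a confluent limit. Determinant formulas for the null case appear in \cite{MMM}.

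In this paper, we prove the theorem of \cite{CDAT} by working entirely under the null. The likelihood ratio of the samples is the exponential of one quadratic form, so the spiked c.d.f. is a generating function of truncated null moments of that form. Given the eigenvalues, the $k$th moment is a multiple of the complete symmetric polynomial $h_k$, and multiplying a Vandermonde determinant by $h_k$ just raises its last exponent by $k$. Thus the signal affects only one column of a determinant, and the series can be summed inside that column. This removes the first stage of \cite{CDATlong}, together with the theory behind it. The second stage reduces to integrating a determinant column by column, and the only integral to be evaluated is Euler's beta integral. No normalizing constant is carried along: the one unknown factor is fixed at the end by the fact that a c.d.f. tends to one.

The individual tools are classical, and our contribution is the route through them. Lemma \ref{lem:moment} amounts to the rank-one case of the zonal polynomial expansion, which serves in \cite{Wang,Mo,DJ} as a step toward contour integrals; here it follows from comparing two gamma variables. Lemma \ref{lem:integral} combines Jacobi's bialternant formula \cite[Sec. I.3]{Macdonald}, Andr\'eief's integration argument \cite{Andreief}, and the device of absorbing characteristic polynomials into a larger Vandermonde determinant \cite{BH}. The last device also underlies Mehta's technique, and is what the two proofs have in common. We prove both lemmas in full. As a by-product, for $p<m\leq n$ we obtain one determinant in place of the sum of two in \cite[Theorem 3]{DAES}.

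We use the following notation. The conjugate transpose is $(\cdot)^\dagger$, $\text{etr}(\cdot)=\exp(\text{tr}(\cdot))$, $(a)_k=a(a+1)\cdots(a+k-1)$, and $\Delta(\by)=\prod_{i<j}(y_j-y_i)$. The complex Wishart law $\mathcal{W}_m(p,\boldsymbol{\Sigma})$ is that of $\mathbf{XX}^\dagger$, where $\mathbf{X}$ has $p$ independent $\mathcal{CN}_m(\mathbf{0},\boldsymbol{\Sigma})$ columns. We put
\[
\alpha=n-m,\qquad \beta=p-m,
\]
and write $\det[a_i\;\;c_{i,j}]$ for the determinant of order $\alpha+1$ whose $i$th row is $(a_i,c_{i,2},\ldots,c_{i,\alpha+1})$. Empty products and determinants equal one, and $1/k!=0$ for negative integers $k$. Finally, $f\doteq g$ means that $f=Cg$ with a nonzero $C$ that depends \emph{only on $m,n,p$}.

\section{Problem Formulation}

Each of the $p$ independent test samples has the form $\sqrt{\rho}\,\mathbf{c}s+\mathbf{n}$, where $\mathbf{c}\in\mathbb{C}^m$ is a fixed nonzero channel vector, and $s\sim\mathcal{CN}(0,1)$ and $\mathbf{n}\sim\mathcal{CN}_m(\mathbf{0},\boldsymbol{\Sigma})$ are independent. The positive definite matrix $\boldsymbol{\Sigma}$ is unknown, and we test $\mathcal{H}_0:\rho=0$ against $\mathcal{H}_1:\rho>0$. Let $\widehat{\mathbf{S}}$ be the sample covariance matrix of these data, and $\widehat{\mathbf{R}}$ that of $n$ further independent noise vectors. The detector compares the largest eigenvalue of $\widehat{\mathbf{R}}^{-1}\widehat{\mathbf{S}}$ with a threshold $\mu_{\text{th}}$.

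Multiplying all samples by $\boldsymbol{\Sigma}^{-1/2}$ leaves this statistic unchanged. It therefore equals $(n/p)\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of $\W_1\W_2^{-1}$ and
\begin{equation}\label{model}
\W_1\sim\mathcal{W}_m(p,\I_m+\eta\bv\bv^\dagger),\qquad \W_2\sim\mathcal{W}_m(n,\I_m)
\end{equation}
are independent. Here $\bv$ is a unit vector, and $\eta$ equals the signal-to-noise ratio $\gamma=\rho\,\mathbf{c}^\dagger\boldsymbol{\Sigma}^{-1}\mathbf{c}$. Our task is to compute
\[
F^{(\alpha)}_{\lambda_{\max}}(t;\eta)=\Pr(\lambda_{\max}\leq t),\qquad t>0,\quad \eta\geq0.
\]
We assume $n,p\geq m$ unless stated otherwise, and denote expectation under $\eta=0$ by $\E_0$.

\section{C.D.F. of the Maximum Eigenvalue}

We first collect the textbook facts on which the proof rests.

\subsection{Preliminaries}

\begin{defn}
Let $\A=\W_1+\W_2$ and $\B=\A^{-1/2}\W_1\A^{-1/2}$, and let $\bb=(b_1,\ldots,b_m)$ list the eigenvalues of $\B$ in random order. The law of $\B$ for $\eta=0$ is the JUE.
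\end{defn}

The map $\lambda\mapsto\lambda/(1+\lambda)$ takes the eigenvalues of $\W_1\W_2^{-1}$ to those of $\B$. For $\eta=0$, the density of $(\W_1,\W_2)$ is proportional to $(\det\W_1)^\beta(\det\W_2)^\alpha\,\text{etr}(-\W_1-\W_2)$. Since $d\W_1d\W_2=(\det\A)^m d\A\,d\B$, the density of $(\A,\B)$ is proportional to
\[
(\det\A)^{n+p-m}\text{etr}(-\A)\cdot(\det\B)^\beta\det(\I_m-\B)^\alpha .
\]
Hence, under the null, $\B$ is independent of $\A$ and invariant in law under unitary conjugation, and $\bb$ has the familiar density \cite[Ch. 3]{Forrester}
\begin{equation}\label{jue}
f_0(\bb)\doteq\Delta^2(\bb)\prod_{j=1}^m b_j^\beta(1-b_j)^\alpha,\qquad \bb\in[0,1]^m.
\end{equation}

\begin{defn}
Let $P_d^{(a,b)}$ be the Jacobi polynomial of degree $d$, with the usual normalization $P_d^{(a,b)}(1)=\binom{d+a}{d}$ and with $P_d^{(a,b)}=0$ for $d<0$. We write $R_d(y)=P_d^{(0,\beta)}(2y-1)$.
\end{defn}

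The Rodrigues and differentiation formulas \cite[eqs. (4.3.1), (4.21.7)]{Szego} read
\begin{equation}\label{jacobi}
y^\beta R_d(y)=\frac{(-1)^d}{d!}\left[y^{d+\beta}(1-y)^d\right]^{(d)},\qquad
R_d^{(r)}(y)=(d+\beta+1)_r\,P_{d-r}^{(r,\beta+r)}(2y-1).
\end{equation}
By the first formula, $d$ integrations by parts give, for every integer $\ell\geq0$,
\begin{equation}\label{M}
M_{d,\ell}:=\int_0^1y^{\beta+\ell}R_d(y)\,dy=\binom{\ell}{d}\int_0^1y^{\beta+\ell}(1-y)^d\,dy=\frac{\ell!\,(\beta+\ell)!}{(\ell-d)!\,(\beta+\ell+d+1)!}.
\end{equation}
In particular, $M_{d,\ell}=0$ for $d>\ell$, while $M_{\ell,\ell}\neq0$.

\begin{defn}
The complete symmetric polynomials $h_k$ are given by $\prod_{j=1}^m(1-\zeta y_j)^{-1}=\sum_{k\geq0}h_k(\by)\zeta^k$.
\end{defn}

To write the answer as a finite sum, we also need Pfaff's transformation of the Gauss hypergeometric function \cite[eq. 15.8.1]{DLMF},
\begin{equation}\label{pfaff}
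{}_2F_1(a,b;c;z):=\sum_{k\geq0}\frac{(a)_k(b)_k}{k!\,(c)_k}z^k=(1-z)^{-a}\,{}_2F_1\!\left(a,c-b;c;\frac{z}{z-1}\right),\qquad 0\leq z<1.
\end{equation}
We use it only when $c>0$ and $c-b$ is a nonpositive integer, so that the series on the right terminates.

\subsection{Finite Dimensional Analysis of the C.D.F.}

The signal enters the likelihood only through the scalar $T=\bv^\dagger\W_1\bv$. The first lemma gives the null moments of $T$ conditionally on the eigenvalues.

\begin{lem}\label{lem:moment}
For every integer $k\geq0$,
\[
\E_0\left[T^k\mid\bb\right]=\frac{(n+p)_k}{(m)_k}\,k!\,h_k(\bb).
\]
\end{lem}
\begin{IEEEproof}
We may take $\B=\mathbf{U}\,\text{diag}(\bb)\mathbf{U}^\dagger$, where $\mathbf{U}$ is Haar unitary and $\mathbf{U},\bb,\A$ are independent. Then
\[
T=(\bv^\dagger\A\bv)\sum_{j=1}^m b_j|w_j|^2,\qquad \mathbf{w}=\frac{\mathbf{U}^\dagger\A^{1/2}\bv}{\|\A^{1/2}\bv\|},
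\]
and $\mathbf{w}$ is uniform on the unit sphere and independent of $(\A,\bb)$. The factor $\bv^\dagger\A\bv$ is a gamma variable of shape $n+p$, whose $k$th moment is $(n+p)_k$. Fix $\bb$ and replace this factor by an independent gamma variable of shape $m$. This multiplies the $k$th moment of the product by $(m)_k/(n+p)_k$. By polar decomposition, the new product has the law of $\sum_jb_j|g_j|^2$ with $\mathbf{g}\sim\mathcal{CN}_m(\mathbf{0},\I_m)$. Its moment generating function is $\prod_j(1-\zeta b_j)^{-1}$, so its $k$th moment is $k!\,h_k(\bb)$.
\end{IEEEproof}

The second lemma integrates $h_k$ against a rescaled form of (\ref{jue}).

\begin{lem}\label{lem:integral}
For every integer $k\geq0$ and every real $u$,
\begin{equation}\label{integral}
\int_{[0,1]^m}h_k(\by)\Delta^2(\by)\prod_{j=1}^my_j^\beta(u-y_j)^\alpha\,d\by\doteq\det\left[M_{m+i-2,\,m+k-1}\;\;\;R_{m+i-2}^{(j-2)}(u)\right].
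\end{equation}
\end{lem}
\begin{IEEEproof}
Let $(\ell_1,\ldots,\ell_m)=(0,1,\ldots,m-2,\,m+k-1)$. Apart from $\prod_jy_j^\beta$, the integrand is the product of
\begin{align}
h_k(\by)\Delta(\by)&=\det\left[y_j^{\ell_i}\right]_{i,j=1,\ldots,m},\label{detA}\\
\Delta(\by)\prod_{j=1}^m(u-y_j)^\alpha&\doteq\det\left[R_d(y_1)\;\cdots\;R_d(y_m)\;\;R_d(u)\;\;R_d'(u)\;\cdots\;R_d^{(\alpha-1)}(u)\right]_{d=0,\ldots,n-1}.\label{detB}
\end{align}
To verify (\ref{detA}), start from $\Delta(\by)\prod_j(1-\zeta y_j)^{-1}=\det[y_j^{i-1}/(1-\zeta y_j)]_{i,j=1,\ldots,m}$. For $i=1,\ldots,m-1$ in turn, subtract $\zeta$ times row $i+1$ from row $i$. This clears the denominators in all rows but the last, and the coefficient of $\zeta^k$ gives (\ref{detA}). To verify (\ref{detB}), use row operations to replace each $R_d(y)$ by its leading coefficient times $(y-u)^d$. The column of $r$th derivatives at $u$ then has a single nonzero entry, a constant in row $d=r$. Expanding along these $\alpha$ columns leaves a constant times $\det[(y_j-u)^{\alpha+i-1}]_{i,j=1,\ldots,m}=\Delta(\by)\prod_j(y_j-u)^\alpha$.

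Now expand (\ref{detA}) into $m!$ signed monomials. Since (\ref{detB}) is antisymmetric in $\by$, each contributes the same amount to the integral as $\prod_jy_j^{\ell_j}$ does. The variable $y_j$ occurs only in column $j$ of (\ref{detB}), so integration against $y_j^{\beta+\ell_j}$ replaces the entries of that column by $M_{d,\ell_j}$. By (\ref{M}), the first $m-1$ columns now vanish below the diagonal and have nonzero constants on it. Deleting them, together with the first $m-1$ rows, leaves (\ref{integral}).
\end{IEEEproof}

Summing over $k$ yields the theorem of \cite{CDAT}, stated here with the two corrections explained in Remark \ref{rk:misprint}.

\begin{thm}\label{thm:main}
Let $\W_1,\W_2$ be as in (\ref{model}), with $n,p\geq m$ and $\eta\geq0$. For every $t>0$,
\begin{equation}\label{cdf}
F^{(\alpha)}_{\lambda_{\max}}(t;\eta)=\frac{\mathcal{K}(m,p,\alpha)}{(p-1)!\,(1+\eta)^p}\left(\frac{t}{1+t}\right)^{m(\alpha+\beta+m)}\det\left[\Phi_i(t,\eta)\;\;\;\Psi_{i,j}(t)\right],
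\end{equation}
where, with $z=\eta t/((1+\eta)(1+t))$,
\begin{align}
\Psi_{i,j}(t)&=(m+i+\beta-1)_{j-2}\,P_{m+i-j}^{(j-2,\beta+j-2)}\!\left(\frac2t+1\right),\nonumber\\
\Phi_i(t,\eta)&=\mathcal{Q}_i\,z^{i-1}\,{}_2F_1(p+i-1,\,n+p+i-1;\,p+m+2i-2;\,z)\label{phiF}\\
&=\mathcal{Q}_i\sum_{k=0}^{\alpha-i+1}\frac{(p+i-1)_k\,(\alpha-i+1)!}{k!\,(p+m+2i-2)_k\,(\alpha-i-k+1)!}\,\frac{(\eta t)^{k+i-1}\left((1+\eta)(1+t)\right)^p}{(1+\eta+t)^{p+k+i-1}},\label{phiS}
\end{align}
and
\[
\mathcal{Q}_i=\frac{(n+p+i-2)!\,(p+i-2)!}{(p+m+2i-3)!},\qquad
\mathcal{K}(m,p,\alpha)=\prod_{r=0}^{\alpha-1}\frac{(p+m+r-1)!}{(p+m+2r)!}.
\]
\end{thm}
\begin{IEEEproof}
Put $x=t/(1+t)$ and $\theta=\eta/(1+\eta)$, so that $z=\theta x<1$. Let $\chi$ be the indicator of the event $\{\lambda_{\max}\leq t\}=\{\max_jb_j\leq x\}$.

\emph{Step 1: Pass to the null.} The covariance $\I_m+\eta\bv\bv^\dagger$ has determinant $1+\eta$ and inverse $\I_m-\theta\bv\bv^\dagger$. The likelihood ratio of the Gaussian samples with respect to the null is therefore $(1+\eta)^{-p}e^{\theta T}$. Monotone convergence and Lemma \ref{lem:moment} give
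\begin{equation}\label{series}
(1+\eta)^pF^{(\alpha)}_{\lambda_{\max}}(t;\eta)=\E_0\left[e^{\theta T}\chi\right]=\sum_{k\geq0}\frac{(n+p)_k}{(m)_k}\,\theta^k\,\E_0\left[h_k(\bb)\chi\right].
\end{equation}

\emph{Step 2: Sum inside the first column.} Substitute $\bb=x\by$ in (\ref{jue}) and put $u=1/x=1+1/t$. Then $1-b_j=x(u-y_j)$, and (\ref{jacobi}) shows that $R_{m+i-2}^{(j-2)}(u)=\Psi_{i,j}(t)$. By Lemma \ref{lem:integral} and (\ref{M}),
\begin{equation}\label{term}
\E_0\left[h_k(\bb)\chi\right]\doteq x^{k+m(\alpha+\beta+m)}\det\left[\frac{(m+k-1)!\,(p+k-1)!}{(k-i+1)!\,(p+m+k+i-2)!}\;\;\;\Psi_{i,j}(t)\right].
\end{equation}
Insert this in (\ref{series}) and use linearity in the first column. Up to the common factor $(m-1)!/(n+p-1)!$, the $i$th entry of that column becomes the convergent series
\[
\sum_{k\geq i-1}\frac{(n+p+k-1)!\,(p+k-1)!}{(k-i+1)!\,(p+m+k+i-2)!}\,z^k,
\]
which is (\ref{phiF}) after the shift $k\mapsto k+i-1$. Applying (\ref{pfaff}), with $c-b=-(\alpha-i+1)$, $z/(1-z)=\eta t/(1+\eta+t)$, and $1/(1-z)=(1+\eta)(1+t)/(1+\eta+t)$, turns (\ref{phiF}) into (\ref{phiS}). We have thus proved (\ref{cdf}) with some constant $C=C(m,n,p)$ in place of $\mathcal{K}(m,p,\alpha)/(p-1)!$.

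\emph{Step 3: Normalize.} Take $\eta=0$, so that the first column is $(\mathcal{Q}_1,0,\ldots,0)^{\mathsf T}$, and let $t\to\infty$. This gives $1=C\mathcal{Q}_1D$, where $D=\det[R_{m+a}^{(r)}(1)]_{a,r=0,\ldots,\alpha-1}$. Set $\xi_d=d(d+\beta+1)$, so that $\xi_d-\xi_\ell=(d-\ell)(d+\ell+\beta+1)$. By (\ref{jacobi}),
\[
r!\,R_d^{(r)}(1)=r!\binom{d}{r}(d+\beta+1)_r=\prod_{\ell=0}^{r-1}(\xi_d-\xi_\ell),
\]
a monic polynomial of degree $r$ in $\xi_d$. Hence $D$ reduces to a Vandermonde determinant:
\begin{equation}\label{D}
D=\prod_{r=0}^{\alpha-1}\frac1{r!}\prod_{a=0}^{r-1}(\xi_{m+r}-\xi_{m+a})=\prod_{r=0}^{\alpha-1}\frac{(p+m+2r)!}{(p+m+r)!}.
\end{equation}
Since $\mathcal{Q}_1=(p-1)!\prod_{r=0}^{\alpha-1}(p+m+r)$, we conclude that $C=\mathcal{K}(m,p,\alpha)/(p-1)!$.
\end{IEEEproof}

\begin{rk}\label{rk:misprint}
Expression (\ref{phiF}) is exactly the hypergeometric form of $\Phi_i$ given in \cite[Remark 7]{CDATlong}. The finite sum printed in \cite[Theorem 1]{CDAT} differs from (\ref{phiS}) in two places: it has $(\alpha-i+2)!$ for $(\alpha-i+1)!$, and it raises $(1+\eta)(1+t)$ to the power $p+k$ instead of $p$. Neither difference matters for $\alpha=0$, but in general both must be corrected. With the printed factorial and $\eta=0$, the right side of (\ref{cdf}) tends to $\alpha+1$ as $t\to\infty$. With the printed exponent, $\eta>0$, and $(m,n,p)=(1,2,1)$, it is unbounded in $t$. In that scalar case, (\ref{cdf}) with (\ref{phiS}) gives $1-\left(\frac{1+\eta}{1+\eta+t}\right)^2$, in agreement with the direct evaluation of $1-\E\,e^{-t\W_2/(1+\eta)}$.
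\end{rk}

The first column in (\ref{term}) is symmetric in $m$ and $p$. Together with the classical exchange of these two parameters in the null law (compare \cite[Corollary 1]{DAES2}), this settles the sample-deficient case without further computation.

\begin{cor}\label{cor:singular}
Let $1\leq p<m\leq n$, $\eta\geq0$, and $t>0$. Then (\ref{cdf}) holds with the same $\mathcal{K}$ and $\Phi_i$, with the exponent $m(\alpha+\beta+m)$ replaced by $pn$, and with
\[
\Psi_{i,j}(t)=(m+i-1)_{j-2}\,P_{p+i-j}^{(j-2,\,m-p+j-2)}\!\left(\frac2t+1\right).
\]
\end{cor}
\begin{IEEEproof}
Let $\mathbf{G}$ be the $m\times(p+n)$ matrix of all the samples, test samples first, so that $\A=\mathbf{GG}^\dagger$. Under the null, the law of $\mathbf{G}$ is invariant under right multiplication by unitary matrices. Thus $\A^{-1/2}\mathbf{G}$ is independent of $\A$ and distributed as the first $m$ rows of a Haar unitary matrix of order $n+p$. It follows that $\B=\mathbf{ZZ}^\dagger$, where $\mathbf{Z}$ is an $m\times p$ corner of such a matrix. In particular, $\B$ is still unitarily invariant and independent of $\A$, so Lemma \ref{lem:moment} and (\ref{series}) remain valid.

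Transposition preserves Haar measure. Hence the nonzero eigenvalues of $\B$ follow the null law with $(m,n,p)$ replaced by $(p,n+p-m,m)$, which has the same $\alpha$. Zero eigenvalues affect neither $h_k$ nor $\chi$, so (\ref{term}) holds with the new parameters. This changes the exponent and $\Psi_{i,j}$ as stated, and leaves the first column of (\ref{term}) and the value of (\ref{D}) unchanged. The summation and normalization then proceed as before.
\end{IEEEproof}

For $\alpha=0$ the determinant has the single entry $\Phi_1=(p-1)!\,(1-z)^{-p}$. We therefore obtain the following formula, which is \cite[Corollary 2]{CDAT} when $p\geq m$.

\begin{cor}\label{cor:zero}
For $n=m$, $p\geq1$, $\eta\geq0$, and $t>0$,
\[
F^{(0)}_{\lambda_{\max}}(t;\eta)=\left(\frac{t}{1+t}\right)^{mp}\left(1+\frac{\eta}{1+t}\right)^{-p}.
\]
\end{cor}

\section{ROC of the Maximum Eigenvalue}

We return to the detector of Section II and its receiver operating characteristic (ROC). With $t=(p/n)\mu_{\text{th}}$, its detection and false alarm probabilities are
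\[
P_D=1-F^{(\alpha)}_{\lambda_{\max}}(t;\gamma),\qquad P_F=1-F^{(\alpha)}_{\lambda_{\max}}(t;0).
\]
Theorem \ref{thm:main} and Corollary \ref{cor:singular} evaluate both for all $n\geq m$ and $p\geq1$. If $n=m$, Corollary \ref{cor:zero} gives $1/(1+t)=1-(1-P_F)^{1/(mp)}$, and the threshold can be eliminated.

\begin{cor}
For $n=m$ and every $p\geq1$,
\[
P_D=1-\frac{1-P_F}{\left(1+\gamma-\gamma(1-P_F)^{1/(mp)}\right)^p}.
\]
\end{cor}

This is the ROC curve found in \cite[Corollary 3]{CDAT} for $p\geq m$. It keeps the same form when there are fewer test samples than dimensions.

\section{Conclusion}

We have given an elementary proof of the determinant formula of Chamain \emph{et al.} for the largest eigenvalue of a complex $F$-matrix with a rank-one spike, for all $n,p\geq m$ and $\eta\geq0$, and have corrected two misprints in its finite sum form. Once the likelihood ratio is expanded under the null, the spike changes a single exponent in a Vandermonde determinant. This explains why the signal-to-noise ratio occupies only one column of the determinant, and it makes the spiked joint eigenvalue density unnecessary. The same computation covers $p<m\leq n$.

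\begin{thebibliography}{99}

\bibitem{NS} R. R. Nadakuditi and J. W. Silverstein, ``Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 4, no. 3, pp. 468--480, 2010.

\bibitem{JN} I. M. Johnstone and B. Nadler, ``Roy's largest root test under rank-one alternatives,'' \emph{Biometrika}, vol. 104, no. 1, pp. 181--193, 2017.

\bibitem{CDAT} L. D. Chamain, P. Dharmawansa, S. Atapattu, and C. Tellambura, ``Detection of a signal in colored noise: A random matrix theory based analysis,'' arXiv:1901.09568, 2019.

\bibitem{CDATlong} L. D. Chamain, P. Dharmawansa, S. Atapattu, and C. Tellambura, ``Eigenvalue-based detection of a signal in colored noise: Finite and asymptotic analyses,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 10, pp. 6413--6433, 2020. We refer to the version arXiv:1902.02483.

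\bibitem{James} A. T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol. 35, no. 2, pp. 475--501, 1964.

\bibitem{Wang} D. Wang, ``The largest eigenvalue of real symmetric, Hermitian and Hermitian self-dual random matrix models with rank one external source, part I,'' arXiv:1012.4144, 2010.

\bibitem{Mo} M. Y. Mo, ``The rank 1 real Wishart spiked model I. Finite $N$ analysis,'' arXiv:1011.5404, 2010.

\bibitem{DJ} P. Dharmawansa and I. M. Johnstone, ``Joint density of eigenvalues in spiked multivariate models,'' arXiv:1406.0267, 2014.

\bibitem{Mehta} M. L. Mehta, \emph{Random Matrices}, 3rd ed. Academic Press, 2004.

\bibitem{DAES} P. Dharmawansa, S. Atapattu, J. Evans, and K. Sithamparanathan, ``A sample-deficient analysis of the leading generalized eigenvalue for the detection of signals in colored Gaussian noise,'' arXiv:2306.11214, 2023.

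\bibitem{DE} A. Dubbs and A. Edelman, ``The beta-MANOVA ensemble with general covariance,'' arXiv:1309.4328, 2013.

\bibitem{DAES2} P. Dharmawansa, S. Atapattu, J. Evans, and K. Sithamparanathan, ``Detection of signals in colored noise: Leading eigenvalue test for non-central $F$-matrices,'' arXiv:2401.17442, 2024.

\bibitem{MMM} L. Moreno-Pozas, D. Morales-Jimenez, and M. R. McKay, ``Extreme eigenvalue distributions of Jacobi ensembles: New exact representations, asymptotics and finite size corrections,'' \emph{Nucl. Phys. B}, vol. 947, 114724, 2019.

\bibitem{Macdonald} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford Univ. Press, 1995.

\bibitem{Andreief} C. Andr\'eief, ``Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions,'' \emph{M\'em. Soc. Sci. Phys. Nat. Bordeaux}, ser. 3, vol. 2, pp. 1--14, 1886.

\bibitem{BH} E. Br\'ezin and S. Hikami, ``Characteristic polynomials of random matrices,'' \emph{Commun. Math. Phys.}, vol. 214, pp. 111--135, 2000.

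\bibitem{Forrester} P. J. Forrester, \emph{Log-Gases and Random Matrices}. Princeton Univ. Press, 2010.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.

\bibitem{DLMF} F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.

\end{thebibliography}

\end{document}
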